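\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SQ}{\mathbb{S}}
\DeclareMathOperator{\Int}{int}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\title{Convex trigonometry by the tangent substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of Lokutsievskiy's differentiation theorem for the functions $\cos_\Omega$ and $\sin_\Omega$, where $\Omega$ is any convex compact planar set with the origin in its interior. The substitution $t=y/x$ reduces the theorem, including the description of one-sided derivatives at corners, to the quotient rule applied to a convex function of one variable. The generalized Pythagorean identity is proved as well. For a polygon $\Omega$, the control of the generalized pendulum is shown to be piecewise constant without a study of the phase portrait.
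\end{abstract}

\section{Introduction}

Throughout, $\Omega\subset\R^2$ is convex and compact, and $0\in\Int\Omega$. No symmetry or smoothness is assumed. Lokutsievskiy~\cite{Lok} parametrized $\partial\Omega$ by the doubled area $\theta$ of a sector and called the coordinates of the moving point $\cos_\Omega\theta$ and $\sin_\Omega\theta$. His main theorem \cite[Theorem~2]{Lok} expresses their derivatives through the polar set $\Omega^\circ$:
\[
	\cos_\Omega'\theta=-\sin_{\Omega^\circ}\theta^\circ,\qquad
	\sin_\Omega'\theta=\cos_{\Omega^\circ}\theta^\circ .
\]
Here $\theta^\circ$ is the angle of a supporting covector. At a corner of $\Omega$ the right-hand sides fill exactly the intervals between the one-sided derivatives. These formulae and a Pythagorean identity \cite[Theorem~1]{Lok} underlie the integration of the sub-Finsler problems in \cite{Lok,ALS}.

The only earlier proof of the full statement known to us is the original one, and the accounts in \cite[\S1.2]{ALS} and \cite[\S6]{LLP} refer to it. It has four steps.
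\begin{enumerate}
	\item Lipschitz continuity is obtained by comparing $\theta$ with the Euclidean angle.
	\item The theorem on a.e.\ differentiability of Lipschitz functions is applied.
	\item The one-sided tangent rays of $\partial\Omega$ are matched with the extreme supporting covectors. The geometry of these rays is taken as known.
	\item An auxiliary point is moved along a tangent ray and projected to $\partial\Omega$. Both the projection and the sector area are expanded to first order.
\end{enumerate}

We replace these steps by one exact computation. Let $f$ be the restriction of the gauge of $\Omega$ to the line $x=1$. In terms of the slope $t=y/x$,
\[
	(\cos_\Omega\theta,\sin_\Omega\theta)=\frac{(1,t)}{f(t)},\qquad \frac{dt}{d\theta}=f(t)^2 .
\]
So the two derivatives are $-f'$ and $f-tf'$. But $f'$ and $f-tf'$ are the slope and the intercept of a line supporting the graph of $f$, and such lines are the same thing as covectors supporting $\Omega$. The substitution is $C^1$ even when $\partial\Omega$ is not, so corners need no separate treatment. Tangent rays, error estimates and the a.e.\ differentiability theorem are not used. All we need about $f$ follows from the monotonicity of its chord slopes and is derived below.

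Several ingredients have appeared before. For $C^2$ unit circles of norms, differentiation in the sector area by the chain rule is classical; see Thompson \cite[\S8.4]{Thompson} and Balestro and Shonoda \cite[Proposition~4.3.3]{BS}. The latter authors also relate the tangent vector of a smooth unit circle to derivatives of the norm along lines \cite[Corollary~2.4.1]{BS}. For arbitrary norms, Martini and Swanepoel \cite[\S8]{MS} identify sector area with antinorm arc length, up to a constant factor. Lipschitz continuity has a separate proof by comparison of triangles in \cite[Lemma~2.8]{BMRT}. Closest to our computation is that of Ardentov, Lokutsievskiy and Sachkov \cite[\S1.3, item~5]{ALS}. They restrict the gauge to the Euclidean circle and \emph{apply} the differentiation theorem to find $\partial\Omega^\circ$; polar equations are also used in~\cite{BZ}. We restrict the gauge to a line, where it remains convex. The supporting covectors can then be found independently, and the computation becomes a proof of the theorem. The underlying link between polarity and the Legendre transform is classical \cite[\S\S13--15]{Rock}.

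Section~\ref{sec:trig} proves the Pythagorean identity and the differentiation theorem. Section~\ref{sec:pendulum} proves the one remaining theorem of~\cite{Lok}, which concerns the generalized pendulum for polygons. The results are Lokutsievskiy's, and our theorems carry his numbers. None of his statements is used in the proofs.

\section{Convex trigonometry}
\label{sec:trig}

We write $(x,y)$ for points, $(p,q)$ for covectors, and $\langle(p,q),(x,y)\rangle=px+qy$. The area of $\Omega$ is $\SQ(\Omega)$. The gauge
\[
	\mu(X)=\inf\{\lambda>0: X\in\lambda\Omega\}
\]
is finite, convex, positively homogeneous and positive away from the origin, with $\Omega=\{\mu\le1\}$ and $\partial\Omega=\{\mu=1\}$. The polar set is
\[
	\Omega^\circ=\{Q:\langle Q,\cdot\rangle\le1\text{ on }\Omega\}
	=\{Q:\langle Q,\cdot\rangle\le\mu\text{ on }\R^2\}.
\]
It too is convex and compact with the origin in its interior. Moreover $\Omega^{\circ\circ}=\Omega$, because a point outside $\Omega$ is strictly separated from it by some line $\langle Q,\cdot\rangle=1$. The next two definitions come from~\cite{Lok}.

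\begin{defn}
	Let $P_\theta$, $\theta\in\R$, run counter-clockwise around $\partial\Omega$ so that $P_0$ lies on the positive $x$-axis and the radius vector sweeps area $\frac12(b-a)$ as $\theta$ goes from $a$ to $b>a$. We write $P_\theta=(\cos_\Omega\theta,\sin_\Omega\theta)$. This curve has period $2\SQ(\Omega)$. The same construction for $\Omega^\circ$ gives $Q_\psi=(\cos_{\Omega^\circ}\psi,\sin_{\Omega^\circ}\psi)$.
\end{defn}

\begin{defn}
	The notation $\theta\leftrightarrow\theta^\circ$ means that $Q_{\theta^\circ}$ supports $\Omega$ at $P_\theta$, that is, $\langle Q_{\theta^\circ},\cdot\rangle$ attains its maximum over $\Omega$ at $P_\theta$.
\end{defn}

\begin{thm}
\label{thm:identity}
	The relation $\theta\leftrightarrow\theta^\circ$ holds if and only if
	\begin{equation}
	\label{eq:identity}
		\cos_\Omega\theta\,\cos_{\Omega^\circ}\theta^\circ+\sin_\Omega\theta\,\sin_{\Omega^\circ}\theta^\circ=1 .
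	\end{equation}
	It is unchanged when $(\Omega,\theta)$ and $(\Omega^\circ,\theta^\circ)$ exchange roles.
\end{thm}

\begin{proof}
	For $Q\in\partial\Omega^\circ$ we have $\max_\Omega\langle Q,\cdot\rangle=1$, since a smaller maximum would put all covectors near $Q$ in $\Omega^\circ$. This gives the first claim. The second follows because $\Omega^{\circ\circ}=\Omega$ and \eqref{eq:identity} is symmetric.
\end{proof}

If $Q\in\Omega^\circ$ and $\langle Q,P_\theta\rangle=1$, then $\lambda Q\notin\Omega^\circ$ for $\lambda>1$, so $Q\in\partial\Omega^\circ$. Therefore
\begin{equation}
\label{eq:face}
	\{Q_{\theta^\circ}:\theta\leftrightarrow\theta^\circ\}
	=\{Q:\langle Q,\cdot\rangle\le\mu\text{ on }\R^2,\text{ with equality at }P_\theta\}.
\end{equation}

We also recall three properties of a convex function $f:\R\to\R$. All of them come from the fact that the chord slope $m(s,t)=\frac{f(s)-f(t)}{s-t}$ is nondecreasing in each argument.
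\begin{itemize}
	\item[(a)] $f$ is locally Lipschitz, since its chord slopes on $[a,b]$ lie between $m(a-1,a)$ and $m(b,b+1)$.
	\item[(b)] $f$ has finite one-sided derivatives $f'_-(t)=\sup_{s<t}m(s,t)\le\inf_{s>t}m(s,t)=f'_+(t)$. Thus $f(t)+q(s-t)\le f(s)$ for all $s$ exactly when $f'_-(t)\le q\le f'_+(t)$.
	\item[(c)] $f'_-=f'_+$ outside an at most countable set. Indeed, $f'_+(t)\le m(s,t)\le f'_-(s)$ for $t<s$, so the open intervals $(f'_-(t),f'_+(t))$ are pairwise disjoint.
\end{itemize}

\begin{thm}
\label{thm:main}
	Let $\Omega\subset\R^2$ be convex and compact with $0\in\Int\Omega$. Then $P_\theta=(\cos_\Omega\theta,\sin_\Omega\theta)$ is a Lipschitz function of $\theta$. Its one-sided derivatives $P'_\pm(\theta)$ exist everywhere and agree outside an at most countable set. For every $\theta$, the segment joining them is
	\begin{equation}
	\label{eq:main}
		[P'_-(\theta),P'_+(\theta)]
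		=\{(-\sin_{\Omega^\circ}\theta^\circ,\ \cos_{\Omega^\circ}\theta^\circ):\theta\leftrightarrow\theta^\circ\}.
	\end{equation}
	In particular, if a prime denotes the closed interval between the one-sided derivatives, then
	\[
		\cos'_\Omega\theta=\{-\sin_{\Omega^\circ}\theta^\circ:\theta\leftrightarrow\theta^\circ\},\qquad
		\sin'_\Omega\theta=\{\cos_{\Omega^\circ}\theta^\circ:\theta\leftrightarrow\theta^\circ\}.
	\]
	The same statements hold with $(\Omega,\theta)$ and $(\Omega^\circ,\theta^\circ)$ exchanged.
\end{thm}

\begin{proof}
	Since $P_\theta$ is periodic, all the claims about it are local. Rotating $\Omega$ rotates $\Omega^\circ$ and both sides of \eqref{eq:main} in the same way, and shifts the generalized angles by constants. So it suffices to treat the arc of $\partial\Omega$ in the half-plane $x>0$. There put
	\[
		t=y/x,\qquad f(t)=\mu(1,t).
	\]
	The function $f$ is positive and convex on $\R$, and the point of the arc with slope $t$ is $(1,t)/f(t)$. In the coordinates $(x,t)$ the set $\Omega$ is given by $x\le1/f(t)$, and the area element is $x\,dx\,dt$. Hence this point is $P_\theta$ for
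	\begin{equation}
	\label{eq:angle}
		\theta=2\int_0^t\!\int_0^{1/f(s)}x\,dx\,ds=\int_0^t\frac{ds}{f(s)^2}.
	\end{equation}
	The integrand is continuous and positive, so $t$ is an increasing $C^1$ function of $\theta$ with $dt/d\theta=f(t)^2$. By (a), $P_\theta=(1,t)/f(t)$ is locally Lipschitz. By (b) and the quotient rule,
	\begin{equation}
	\label{eq:velocity}
		P'_\pm(\theta)=\bigl(-f'_\pm(t),\ f(t)-tf'_\pm(t)\bigr).
	\end{equation}
	By (c), these two vectors agree outside an at most countable set.

	According to \eqref{eq:face}, a covector $(p,q)$ equals $Q_{\theta^\circ}$ for some $\theta^\circ$ with $\theta\leftrightarrow\theta^\circ$ exactly when the convex function $\mu(x,y)-px-qy$ attains the minimum value $0$ at $P_\theta$. A local minimum of a convex function is global, so this need only be checked for $x>0$. By homogeneity the condition reads
	\[
		p+qs\le f(s)\quad\text{for all }s\in\R,\quad\text{with equality at }s=t.
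	\]
	By (b), it says that $p=f(t)-tq$ and $f'_-(t)\le q\le f'_+(t)$. The vectors $(-q,p)=(-q,f(t)-tq)$ therefore fill precisely the segment with endpoints \eqref{eq:velocity}. This is \eqref{eq:main}.

	Projection to the axes gives the scalar formulae. For the last statement, apply the result to $\Omega^\circ$ and use Theorem~\ref{thm:identity}.
\end{proof}

Two further facts from \cite[\S2]{Lok} can be read off this proof. The first is the formula through which the generalized angle enters the equations of the maximum principle.

\begin{corollary}
	Write $(x,y)=\mu(x,y)P_\theta$ for $(x,y)\ne0$. Then each continuous local branch of $\theta(x,y)$ is $C^1$, and at every point
	\[
		d\theta=\frac{x\,dy-y\,dx}{\mu(x,y)^2}.
	\]
\end{corollary}

\begin{proof}
	Rotations preserve $x\,dy-y\,dx$, so we may assume $x>0$. Differentiate \eqref{eq:angle} with $t=y/x$ and use $xf(y/x)=\mu(x,y)$.
\end{proof}

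\begin{corollary}
	On an interval where $\cos_\Omega\ge0$ this function is concave, and on an interval where $\cos_\Omega\le0$ it is convex. The same is true of $\sin_\Omega$.\footnote{The two words are interchanged in Corollary~1 of the arXiv text of~\cite{Lok}, as the case of the unit disc shows.}
\end{corollary}

\begin{proof}
	On the arc $x>0$ the Lipschitz function $\cos_\Omega$ has the nonincreasing right derivative $-f'_+(t(\theta))$. So it is concave there and, by continuity, on the closed arc. Rotations through multiples of $\pi/2$ give the other three cases.
\end{proof}

\begin{example}
	For the unit disc, $f(t)=\sqrt{1+t^2}$. Then \eqref{eq:angle} is $\theta=\arctan t$, and \eqref{eq:velocity} is $(-\sin\theta,\cos\theta)$.
\end{example}

\begin{example}
	For $\Omega=\{|x|+|y|\le1\}$ we have $f(t)=1+|t|$ and $\theta=t/(1+|t|)$, so $P_\theta=(1-|\theta|,\theta)$ for $|\theta|<1$. The lines supporting the graph of $f$ at $0$ are $1+qs$ with $|q|\le1$. They give the edge $\{1\}\times[-1,1]$ of $\Omega^\circ$. A quarter turn takes this edge to the segment joining the velocities $P'_\pm(0)=(\mp1,1)$.
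\end{example}

\section{The generalized pendulum for a polygon}
\label{sec:pendulum}

In~\cite{Lok} the Martinet, Engel and Cartan problems lead to the system
\begin{equation}
\label{eq:pendulum}
	\ddot\theta^\circ=\sin_\Omega\theta,\qquad \theta\leftrightarrow\theta^\circ,
\end{equation}
in which $P_\theta$ is the control. We denote time by $\tau$. A solution is a function $\theta^\circ(\tau)$ with Lipschitz derivative, together with a function $\theta(\tau)$ for which both relations hold a.e.\footnote{One function $\theta$ must satisfy both relations, as in the definition of a solution and the proof of Theorem~3 in~\cite{Lok}. The correspondence alone would not suffice: for $\Omega=[-1,1]^2$, every $\theta\in[-1,1]$ corresponds to the equilibrium $\theta^\circ=0$.}

The proof of the next theorem in~\cite{Lok} rests on the phase portrait and treats the lowest, separatrix and remaining energy levels separately. We use instead that conservation of energy leaves only finitely many possible durations for an arc between two vertices. For the square, the dependence of these durations on first integrals is noted in \cite[Corollary~1]{ALDS}.

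\begin{thm}
	Let $\Omega$ be a convex polygon with $0\in\Int\Omega$, and let $(\theta^\circ,\theta)$ solve \eqref{eq:pendulum} on a compact interval $[\tau_0,\tau_1]$. Then this interval splits into finitely many subintervals, on each of which $\theta$ is a.e.\ constant modulo $2\SQ(\Omega)$.
\end{thm}

\begin{proof}
	Write $\psi=\theta^\circ$ and $U=\cos_{\Omega^\circ}$. Let $\Sigma\subset\R$ consist of the angles of the vertices of the polygon $\Omega^\circ$. It is finite modulo $2\SQ(\Omega^\circ)$. At all interior points of an edge, $\Omega^\circ$ has one and the same supporting line. So by Theorem~\ref{thm:identity}, each component of $\R\setminus\Sigma$ corresponds to a single point $P_\theta$, and finitely many points arise in this way.

	The energy $E=\frac12\dot\psi^2+U(\psi)$ is Lipschitz in $\tau$. Take an instant at which \eqref{eq:pendulum} holds. If $\psi\notin\Sigma$, then $\dot E=0$ by Theorem~\ref{thm:main}. If $\dot\psi=0$, then $\dot E=0$ because $U$ is Lipschitz. The instants with $\psi\in\Sigma$ and $\dot\psi\ne0$ are isolated in $\psi^{-1}(\Sigma)$, so there are at most countably many of them. Hence $E$ is constant.

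	Let $(a,b)$ be a component of the open set $G=\{\tau\in(\tau_0,\tau_1):\psi(\tau)\notin\Sigma\}$. On it $P_\theta$ is a.e.\ constant, so
	\[
		\psi(a+h)=\psi(a)+\dot\psi(a)h+\tfrac12ch^2,\qquad 0\le h\le b-a,
	\]
	where $c=\sin_\Omega\theta$ belongs to a fixed finite set. For all but at most two components, $\psi(a)$ and $\psi(b)$ lie in $\Sigma$. Then $b-a$ is the first $h>0$ at which this polynomial takes a value in $\Sigma$. There are finitely many choices for $c$, for $\psi(a)$ modulo the period, and for $\dot\psi(a)=\pm\sqrt{2(E-U(\psi(a)))}$. So the lengths $b-a$ take finitely many positive values, and $G$ has finitely many components.

	The rest of $[\tau_0,\tau_1]$ consists of finitely many points and intervals. On each such interval $\psi$ is constant, since $\Sigma$ is discrete. There $\sin_\Omega\theta=0$ a.e., and \eqref{eq:identity} gives $\cos_\Omega\theta=1/U(\psi)$. Thus $P_\theta$ is a.e.\ constant on these intervals too.
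\end{proof}

\end{document}
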